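# Missing Mass from Unordered Outputs of Unknown Sticky Channels: One, Two and Three Replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of missing mass when samples pass through an unknown sticky channel and their order is then lost, as in sequencing after amplification. The data are the histograms of $r$ independent replicates, each with a Poisson$(m)$ number of input samples. The numbers of repetitions are arbitrary, provided they are independent of the letters being repeated. For known $m$ and every fixed $r$, we determine the minimax Mean Squared Error (MSE) up to constant factors. It is of order $1$ for one replicate, $(\ln\ln m)/m$ for two, and $1/m$ for three or more. Three histograms therefore restore the rate of ideal sampling, uniformly over all such channels. If the repetitions are i.i.d. with $E[R^2]/E[R]^2=\rho$, three replicates give MSE $O(\rho/m)$ even when $m$ is also unknown. The estimators shuffle each histogram into a list whose law does not depend on the channel, and use the overlaps of these lists to recover the lost sampling times.

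## I. Introduction

A sample from a large alphabet usually leaves many letters unseen. Their total probability, the missing mass, measures how incomplete the sample is. For $n$ independent and identically distributed (i.i.d.) samples, the Good-Turing estimator [1] estimates it by the fraction of singletons, and its MSE has the optimal order $1/n$ [2].

Singletons become unreliable when samples are copied. Chandra, Thangaraj and Rajaraman [3] studied a sticky channel that repeats each sample a Geo$(1-\alpha)$ number of times. For known $\alpha$ and output length $n$, they bounded the minimax MSE between the orders $1/((1-\alpha)n)$ and $1/((1-\alpha)^2n)$. Random duplications were treated in [4], and support estimation through a known Poisson repeat channel in [5]. For Markov chains with a known bound $T$ on the mixing time, the rate $T/n$ was attained up to a logarithm in [6] and without it in [7].

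These methods use a model of the channel or the order of the output. A sequencing experiment may offer neither, since amplification is poorly characterised and the reads are unordered. A letter read five times may be a common letter, or a rare one that was copied. This confounding was already discussed by Feller [8]. Experimenters respond by preparing a few independent replicates and recording only presence or absence in each [9]. However, leaving out one of a fixed number of replicates has a worst-case bias that does not vanish with the sample size. The block estimator of [7], for example, uses about $\sqrt{n/T}$ blocks.

In this work, we determine how many unordered replicates are needed when the channel is unknown and does not look at the letters. One is not enough for consistency, two lose a factor of order $\ln\ln m$, and three attain the i.i.d. rate.

Several ingredients have earlier sources. The first arrival times used below form a shared frailty model, and it is known that repeated durations identify such a model without its time scale [10], [11]. The dyadic identities we use are of the kind behind Marchaud's inequality [12]. Polynomial approximation and i.i.d. priors on the letter probabilities are used as in [13]. Measuring unseen mass with a second sample goes back to Robbins [14]. The lower bounds use Le Cam's method for a random estimand, as in [3].

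### A. Preliminaries

Let $\mathbf p$ be an unknown distribution on a finite alphabet of unknown, unrestricted size. Replicate $i\in\{1,\ldots,r\}$ has as input $K_i\sim\mathrm{Poisson}(m)$ i.i.d. samples from $\mathbf p$. The inputs of different replicates are independent.

A *sticky channel* replaces the $l$-th input of replicate $i$ by $R_{i,l}\ge1$ copies. We assume only that, given $K_1,\ldots,K_r$, the array $(R_{i,l})$ is independent of the input letters. Its entries may be dependent, differently distributed and heavy-tailed. We call the channel *i.i.d.* if they are i.i.d.

We observe the $r$ output histograms, that is, the number of copies of each letter in each replicate. The missing mass is
$$M_0\triangleq\sum_x p_x\,I(x\text{ occurs in no replicate}),$$
and the minimax risk is
$$R^*_{m,r}\triangleq\inf_{\widehat M_0}\ \sup_{\mathbf p,\ \text{channel}}E[(\widehat M_0-M_0)^2].\tag{1}$$
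The estimator in (1) knows $m$ and may be randomised. Averaging over its randomness cannot increase its MSE. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### B. Discovery lists

Arrange the output copies of replicate $i$ in a uniformly random order, and keep only the first occurrence of each letter. We call the result the *discovery list* $\mathcal L_i$. It can be generated from the histogram alone.

The law of the lists does not depend on the channel. To see this, reorder the inputs of each replicate by the position of their first copy in the shuffle. The reordering is determined by $(R_{i,l})$ and the shuffles, so it is independent of the letters given the $K_i$. The reordered inputs are therefore still i.i.d., and $\mathcal L_i$ records their order of first appearance.

Give the reordered inputs sorted uniform arrival times in $[0,1]$. In each replicate, letter $x$ then arrives as a Poisson process of rate $\lambda_x\triangleq mp_x$. Hence there are independent variables $T_{i,x}\sim\mathrm{Exp}(\lambda_x)$ such that $\mathcal L_i$ lists the letters with $T_{i,x}\le1$ in increasing order of $T_{i,x}$. These times are not observed.

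Define
$$\Gamma(s)\triangleq\sum_x e^{-r\lambda_x}(e^{s\lambda_x}-1),\qquad \theta\triangleq\Gamma'(0)=E[mM_0].\tag{2}$$
Let $D$ be the total number of distinct letters observed, and let $\nu\triangleq E[D]=\Gamma(r)\le rm$.

For $a\in[0,1]$, let $\mathcal S_i(a)\triangleq\{x:1-a\le T_{i,x}\le1\}$. This is a suffix of $\mathcal L_i$, and we call $a$ its *depth*. For a nonempty set $I$ of replicates, let $N_I(\mathbf a)$ count the letters that lie in $\mathcal S_i(a_i)$ for every $i\in I$ and in no list outside $I$. Its mean is
$$\mu_I(\mathbf a)=\sum_x e^{-r\lambda_x}\prod_{i\in I}(e^{a_i\lambda_x}-1).\tag{3}$$
In particular, $N_i(a)$ has mean $\Gamma(a)$, and
$$U(a,b)\triangleq N_1(a)+N_2(b)+N_{12}(a,b)$$
has mean $\Gamma(a+b)$. Each of these counts, including $U(a,b)$, is a sum of independent indicators, one for each letter.

### C. Estimators for $M_0$ from discovery lists

Let $h_j\triangleq2^{-j}$ and $P_j\triangleq\mu_{12}(h_j,h_j)=\Gamma(h_{j-1})-2\Gamma(h_j)$. Telescoping gives
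$$\Gamma(1)-\sum_{j=1}^J2^{j-1}P_j=\frac{\Gamma(h_J)}{h_J}\ \xrightarrow[J\to\infty]{}\ \theta.\tag{4}$$
For $r\ge3$, apply the identity
$$(z^2-1)^2-4(z-1)^2=(z^2-1)(z-1)^2+2(z-1)^3$$
with $z=e^{h_j\lambda_x}$. This gives
$$Q_j\triangleq P_{j-1}-4P_j=\mu_{123}(h_{j-1},h_j,h_j)+2\mu_{123}(h_j,h_j,h_j).$$
Since $\sum_{j\ge2}2^{j-2}Q_j=2P_1-\sum_{j\ge1}2^{j-1}P_j$, we obtain
$$\theta=\Gamma(1)-2P_1+\sum_{j\ge2}2^{j-2}Q_j.\tag{5}$$

Suppose the depths were known and we replaced means by counts. The $j$-th term would have variance $O(\nu)$ in (4) and $O(2^{-j}\nu)$ in (5). This is the source of the difference between two and three replicates.

We locate the unknown depths from the data. Call a letter *exclusive* if it occurs in only one list. For an integer $y\ge0$, let $\widehat{\mathcal S}_i(y)$ be the shortest suffix of $\mathcal L_i$ with $y$ exclusive letters, or the whole list if it has fewer. Define $\widehat N_I(\mathbf y)$ like $N_I$, using the suffixes $\widehat{\mathcal S}_i(y_i)$. Put
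$$V(y,y')\triangleq y+y'+\widehat N_{12}(y,y').$$
We expect $V(\Gamma(a),\Gamma(b))\approx\Gamma(a+b)$, so $V$ lets us add and halve depths without observing them. Let $y_0$ be the number of exclusive letters in $\mathcal L_1$, and let
$$y_j\triangleq\max\{y\in\mathbb Z_{\ge0}:V(y,y)\le y_{j-1}\}.\tag{6}$$
Let $q\triangleq\lceil\log_2(D+4)\rceil$.

1. **Three or more replicates.** Set $J=\lceil q/4\rceil$ and
$$\widetilde\theta\triangleq y_0-2\widehat N_{12}(y_1,y_1)+\sum_{j=2}^J2^{j-2}\Big[\widehat N_{123}(y_{j-1},y_j,y_j)+2\widehat N_{123}(y_j,y_j,y_j)\Big].\tag{7}$$

2. **Two replicates.** We stop (4) early and estimate the remainder by a polynomial fit. Set $k=2^{\lceil\log_2q\rceil}$, $J=7\log_2k$, $J'=2+2\log_2k$ and $\delta=h_{J'}=1/(4k^2)$. Let $g_0=0$ and $g_l=V(g_{l-1},y_{J'})$ for $1\le l\le2k^2$. Let $\widehat G$ minimise $\max_l|\widehat G(l\delta)-g_l|$ among polynomials of degree at most $k$. With $\Delta f\triangleq(f(h_J)-f(0))/h_J-f'(0)$, set
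$$\widetilde\theta\triangleq y_0-\sum_{j=1}^J2^{j-1}\widehat N_{12}(y_j,y_j)-\Delta\widehat G.\tag{8}$$

In both cases, $\widehat\theta$ is the point of $[0,2^{J+1}y_J]$ nearest to $\widetilde\theta$. It does not use $m$. Since $y_j\le y_{j-1}/2$, we always have $\widehat\theta\le2D$.

If $m$ is known, we estimate $M_0$ by $\widehat\theta/m$. Otherwise, let $D_1$ be the length of $\mathcal L_1$. Let $\widehat S_l$ be the fraction of output copies in replicate 2 whose letter is not among the first $l$ letters of $\mathcal L_1$, with $\widehat S_l=0$ if that replicate is empty. Define
$$\widehat m\triangleq\sum_{l=0}^{D_1-1}\frac1{\widehat S_l},\qquad \widehat M_0^{\rm blind}\triangleq\min\Big\{\frac{\widehat\theta}{\widehat m},\ \widehat S_{D_1}\Big\},\tag{9}$$
where division by $0$ gives $\infty$ and division by $\infty$ gives $0$.

## II. Results

Write $\ell_2(z)\triangleq\ln\ln(z+16)$, and $\ell_r(z)\triangleq1$ for $r\ge3$. We begin with an upper bound that is uniform over channels.

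**Theorem 1.** *For every $r\ge2$, $m>0$, distribution $\mathbf p$ and sticky channel as in Section I-A,*
$$E[(\widehat\theta/m-M_0)^2]\le\frac{C\nu\,\ell_r(\nu)}{m^2}\le\frac{Cr\,\ell_r(m)}{m}.$$

*Proof.* Section III. ∎

The next theorem gives the converse bounds.

**Theorem 2.** *For all sufficiently large $m$:*

*(a) $R^*_{m,1}\ge c$, even if the channel is known to be one of two suitable i.i.d. channels.*

*(b) $R^*_{m,2}\ge c(\ln\ln m)/m$, even for one suitable known i.i.d. channel.*

*(c) $R^*_{m,r}\ge c/(rm)$ for every $r$, even without repetitions.*

*The channels in (a) and (b) depend on $m$.*

*Proof.* Section IV. ∎

For fixed $r$ and $m\to\infty$, Theorems 1 and 2 give
$$R^*_{m,1}\asymp1,\qquad R^*_{m,2}\asymp\frac{\ln\ln m}{m},\qquad R^*_{m,r}\asymp\frac1m\quad(r\ge3).$$

With a finite second moment, the input size need not be known either.

**Theorem 3.** *Let $r\ge2$, and let the channel be i.i.d. with $\rho\triangleq E[R^2]/E[R]^2<\infty$. The estimator (9), which uses neither $m$ nor the law of $R$, satisfies, for every $m>0$ and $\mathbf p$,*
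$$E[(\widehat M_0^{\rm blind}-M_0)^2]\le C\,\frac{\rho+r\,\ell_r(m)}{m}.$$

*Proof.* Section V. ∎

We note three consequences.

1. *Geometric channels.* Here $\rho=1+\alpha$. Three replicates of expected total output length $n$ give MSE $O(1/((1-\alpha)n))$, uniformly in $\alpha$. This is the order of the lower bound in [3], attained without $\alpha$ or the order of the samples.

2. *Deletions.* An i.i.d. channel with $0<\Pr(R=0)<1$ is covered by Poisson thinning. Then $m$ is the mean number of surviving inputs, $R$ is conditioned to be positive, and $M_0$ is the mass missing from the output.

3. *Ordered outputs.* The proof of Theorem 1 uses only the discovery lists. If the outputs are ordered, it applies to any channel that preserves the order of first appearances. This includes letter-dependent stickiness and an adversary who adaptively inserts copies of earlier letters.

## III. Proof of Theorem 1

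Call a count $N$ *$w$-accurate* if $|\sqrt N-\sqrt{E N}|\le w$. For a sum of independent indicators, the Chernoff bound and the inequality $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$ give
$$\Pr(N\text{ is not }w\text{-accurate})\le2e^{-w^2}.\tag{10}$$
We therefore work with $H\triangleq\sqrt\Gamma$.

**Lemma 4.**

*(i) $\Gamma^{(n)}(s)\le C\nu$ for $0\le n\le5$ and $0\le s\le r-1/5$.*

*(ii) $\Gamma^{(n)}(s)^2\le\Gamma'(a)\,\Gamma^{(2n-1)}(2s-a)$ for $n\ge1$, and $\Gamma'(s)\le\theta^{1-s}\Gamma'(1)^s$ for $s\in[0,1]$.*

*(iii) $\sqrt{\Gamma'(s)}\le2\sqrt s\,H'(s)$ and $H(zs)\ge\sqrt z\,H(s)$ for $s>0$, $z\ge1$.*

*(iv) $H(2b)-H(2a)\ge\sqrt2\,(H(b)-H(a))$ for $0\le a\le b$.*

*Proof.* Appendix A. ∎

By (i), $\mathrm{Var}(mM_0)\le\Gamma''(0)\le C\nu$. It is thus enough to prove
$$E[(\widehat\theta-\theta)^2]\le C\nu\,\ell_r(\nu).\tag{11}$$
For bounded $\nu$, this follows from $\theta\le C\nu$ and $E[\widehat\theta^2]\le4E[D^2]\le4(\nu+\nu^2)$. From now on, $\nu$ exceeds a sufficiently large absolute constant.

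We first replace $q$ by a deterministic integer with $|q-\log_2\nu|\le3$, and write $\widehat\theta_q$ for the resulting estimator. Then $3\le J\le\ln\nu$ and $2^J\le C\nu^{1/4}$. Fix $u\in[1,4\ln\nu]$ and put $w_j\triangleq\sqrt{u+j}$.

Lemma 4(iv) says that halving a depth is a contraction on the scale $H$. As a result, errors do not accumulate in (6).

**Lemma 5.** *With probability at least $1-Ce^{-u}$, we have $|\sqrt{y_j}-H(h_j)|\le11w_j$ for all $j\ge0$.*

*Proof.* Appendix B. ∎

The next two lemmas compare $\widetilde\theta$ with a statistic that knows the depths.

**Lemma 6.** *Let $\theta\ge\nu^{2/5}$. With probability at least $1-Ce^{-u}$, we have $\theta\le2^{J+1}y_J$, and replacing every $\widehat N_I(y_{j_1},y_{j_2},\ldots)$ displayed in (7) or (8) by $N_I(h_{j_1},h_{j_2},\ldots)$ changes $\widetilde\theta$ by at most $C\sqrt{\nu u}$.*

*Proof.* Appendix C. ∎

**Lemma 7.** *Let $r=2$ and $\theta\ge\nu^{2/5}$. With probability at least $1-C\nu^{-4}$, we have $|\Delta\widehat G-\Delta\Gamma|\le C\sqrt\nu$.*

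*Proof.* Appendix D. ∎

Let $\theta^\circ$ be obtained from $\widetilde\theta$ by making the replacements of Lemma 6 and, if $r=2$, replacing $\Delta\widehat G$ by $\Delta\Gamma$.

**Lemma 8.** *$E[(\theta^\circ-\theta)^2]\le C\nu\,\ell_r(\nu)$.*

*Proof.* Appendix E. ∎

We claim that
$$\Pr\big(|\widehat\theta_q-\theta|>|\theta^\circ-\theta|+C\sqrt{\nu u}\big)\le Ce^{-u}.\tag{12}$$
If $\theta\ge\nu^{2/5}$, this follows from Lemmas 6 and 7, because projection onto an interval containing $\theta$ cannot increase the distance to $\theta$.

If $\theta<\nu^{2/5}$, then $h_J\le1/6$ and Lemma 4(i),(ii) give $\Gamma(h_J)/h_J\le\Gamma'(h_J)\le C\sqrt\nu$. On the event of Lemma 5,
$$0\le\widehat\theta_q\le2^{J+1}y_J\le C2^J\big(\Gamma(h_J)+w_J^2\big)\le C\sqrt\nu,$$
so (12) holds again.

Let $\mathcal E\triangleq\{\nu/2\le D\le2\nu\}$. On $\mathcal E$, we have $|\widehat\theta_q-\theta|\le C\nu$. Integrating (12) over $u\le4\ln\nu$ and using Lemma 8 gives
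$$E[(\widehat\theta_q-\theta)^2I(\mathcal E)]\le C\nu\,\ell_r(\nu)+C\nu^2\nu^{-4}.$$
On $\mathcal E$, the data-driven $q$ is one of the at most seven integers considered above, so we sum this bound over them. Finally, $\Pr(\mathcal E^c)\le2e^{-c\nu}$ by (10), and $E[D^4]\le C\nu^4$. By Cauchy-Schwarz, $\mathcal E^c$ contributes at most $C$. This proves (11) and Theorem 1.

## IV. Proof of Theorem 2

We construct i.i.d. channels whose histograms reveal essentially no more than the first arrival times. We then compare two priors on $\mathbf p$.

### A. Reduction to first arrival times

Let $\Theta:[0,1]\to[0,1]$ be continuous and strictly increasing. The *$\Theta$-data* record, for each $(i,x)$, the value $\Theta(T_{i,x})$ if $T_{i,x}\le1$, and "absent" otherwise.

**Lemma 9.** *Fix $m\ge1$, $r$ and two such maps $\Theta_1,\Theta_2$. There are two i.i.d. channels, equal if $\Theta_1=\Theta_2$, and a single randomised map with the following property. For each $v\in\{1,2\}$ and every $\mathbf p$, its output on the $\Theta_v$-data can be coupled to the histograms of channel $v$, on the same input, so that they agree with probability at least $1-m^{-2}$.*

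*Proof.* Appendix F. ∎

**Lemma 10.** *Let $r\in\{1,2\}$. Let $\Theta_1,\Theta_2$ be fixed smooth maps as above, with positive derivatives, $\Theta_v(0)=0$ and $\Theta_v'(0)=1$. Let $\Pi_1,\Pi_2$ be laws on $[0,\infty)$, possibly depending on $m$, with means $1+o(1)$ and bounded second moments. Let $\mathsf Q_v$ be the law of the $\Theta_v$-data of one letter whose rate is drawn from $\Pi_v$. Put*
$$d\triangleq\big|E_{\Pi_1}[\lambda e^{-r\lambda}]-E_{\Pi_2}[\lambda e^{-r\lambda}]\big|.$$
*If $mD_{KL}(\mathsf Q_1\|\mathsf Q_2)\le1$ and $md^2\to\infty$, then for large $m$ the minimax risk over all $\mathbf p$ and the channels of Lemma 9 is at least $cd^2$.*

*Proof.* Appendix G. ∎

### B. One replicate

Let $\gamma\in(1.5,1.6)$ solve $(1-e^{-\gamma})/\gamma=1/2$. Take $\Pi_1=\mathrm{Exp}(1)$, and let $\Pi_2$ put mass $1/\gamma$ at $\gamma$ and the rest at $0$. Both laws have mean $1$.

Let $\Theta_v(t)=1-E_{\Pi_v}[e^{-\lambda t}]$. This is the distribution function of the first arrival time, and $\Theta_v(1)=1/2$. Under either prior, a letter is absent with probability $1/2$, and otherwise its recorded value is uniform on $[0,1/2]$. Thus $\mathsf Q_1=\mathsf Q_2$, while $d=1/4-e^{-\gamma}>0.02$. Lemma 10 proves (a).

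### C. Two replicates

Take $\Theta_1(t)=\Theta_2(t)=t$. In this subsection, let $k=\lfloor(\ln m)/4\rfloor$ and
$$\omega(s)\triangleq\frac{1-e^{-s}}{1-e^{-2}},\qquad f(s)\triangleq\sum_{l=1}^k\frac{\omega(s)^l}{l^2}=\int e^{-\lambda s}\,\sigma(d\lambda).$$
Here $\sigma$ is the signed measure on $\{0,\ldots,k\}$ obtained by expanding the powers. Its total mass is $f(0)=0$. Since $2/(1-e^{-2})<2.32$, its total variation norm satisfies $\|\sigma\|\le3^k$.

On $[0,2)$, we have $1-\omega(s)\ge c(2-s)$. Differentiating term by term gives
$$f(2)\le2,\qquad f'(2)\ge c\ln k,$$
$$|f'(s)|\le C\ln\frac4{2-s},\qquad |f''(s)|\le C\min\Big\{k,\frac1{2-s}\Big\}.$$
Let $\epsilon=c_1/\sqrt{m\ln k}$ for a small constant $c_1$. With $\delta_1$ the unit mass at $1$, define
$$\Pi_{1},\Pi_2\triangleq(1-\epsilon\|\sigma\|)\,\delta_1+\epsilon|\sigma|\pm\epsilon\sigma.$$
Since $\epsilon k^23^k\to0$, these are probability laws with first and second moments $1+o(1)$. Each has mass at least $1/2$ at $\lambda=1$.

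A letter is absent from both replicates with probability $E[e^{-2\lambda}]$. It is seen only in a given replicate, at time $t$, with density $E[\lambda e^{-\lambda(1+t)}]$. It is seen in both, at times $t_1,t_2$, with density $E[\lambda^2e^{-\lambda(t_1+t_2)}]$.

Under either prior, all three quantities are at least $e^{-2}/2$. Their differences between the priors are $2\epsilon f(2)$, $-2\epsilon f'(1+t)$ and $2\epsilon f''(t_1+t_2)$. Bounding the KL divergence by the $\chi^2$ divergence,
$$D_{KL}(\mathsf Q_1\|\mathsf Q_2)\le C\epsilon^2\Big(f(2)^2+\int_1^2f'(s)^2ds+\int_0^2(2-s)f''(s)^2ds\Big)\le C\epsilon^2\ln k.$$
This is at most $1/m$ when $c_1$ is small. On the other hand, $d=2\epsilon f'(2)\ge c\sqrt{(\ln k)/m}$. Lemma 10 proves (b).

### D. Any number of replicates

We use the two-point construction of [3]. Take $R\equiv1$ and $\beta=1/(4\sqrt{rm})$. Give letter $0$ probability $1/2+\beta$ or $1/2$, and spread the rest uniformly over $L$ other letters. The KL divergence of the first experiment from the second is at most $4rm\beta^2=1/4$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of them.

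For large $L$, we have $|M_0-(1-p_0)|<\beta/4$ with probability at least $1-2e^{-rm/2}$. On this event, an estimate within $\beta/4$ of $M_0$ identifies the distribution. The MSE is therefore at least $c\beta^2$ under one of the two, which proves (c).

## V. Proof of Theorem 3

Let $S_l$ be the mass outside the first $l$ letters of $\mathcal L_1$, and put $\beta\triangleq S_{D_1}\ge M_0$. Let $D_1(t)$ be the number of letters seen in replicate 1 by time $t$, and let $S(t)$ be the mass of the others. Then $Z(t)\triangleq D_1(t)-m\int_0^tS(s)\,ds$ is a martingale with $E[Z(1)^2]=E[D_1]\le m$. Define
$$e_1\triangleq\max_{l\le D_1}|\widehat S_l-S_l|,\qquad e_2\triangleq\frac2m\sup_{t\le1}|Z(t)|,\qquad e_3\triangleq|\widehat\theta/m-M_0|.$$
Doob's inequality gives $E[e_2^2]\le16/m$, and Theorem 1 bounds $E[e_3^2]$.

To bound $e_1$, condition on $\mathcal L_1$ and order the alphabet so that it starts with this list. The letter counts of replicate 2 are independent, with means $mp_xE[R]$ and total variance $mE[R^2]$. Let $e_0$ be the largest absolute centred partial sum of these counts, divided by $mE[R]$. Doob's inequality gives $E[e_0^2]\le4\rho/m$. If $e_0\le1/2$, dividing each partial sum by the total gives $e_1\le4e_0$. Otherwise $e_1\le1\le2e_0$. Hence $E[e_1^2]\le64\rho/m$.

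It remains to show that
$$|\widehat M_0^{\rm blind}-M_0|\le5(e_1+e_2+e_3).\tag{13}$$
If $\beta\le4(e_1+e_2)$, this holds because both $\widehat M_0^{\rm blind}$ and $M_0$ lie in $[0,\beta+e_1]$. Otherwise, put
$$\widetilde m\triangleq\sum_{l=0}^{D_1-1}\frac1{S_l}=m+\int_0^1\frac{dZ(t)}{S(t-)}.$$
The function $1/S$ is nondecreasing and at most $1/\beta$, so integration by parts gives $|\widetilde m/m-1|\le e_2/\beta$. Also $|\widehat S_l/S_l-1|\le e_1/\beta$ for all $l\le D_1$, so $|\widetilde m/\widehat m-1|\le e_1/\beta$. Therefore
$$\Big|\frac m{\widehat m}-1\Big|\le\frac43\cdot\frac{e_1+e_2}\beta\le\frac13.$$
Since $M_0\le\beta$, we get $|\widehat\theta/\widehat m-M_0|\le\frac43(e_1+e_2+e_3)$. Taking the minimum with $\widehat S_{D_1}\ge M_0-e_1$ adds at most $e_1$ to the error. This proves (13) and Theorem 3.

## VI. Conclusion and Future Directions

For Poisson inputs of known common mean and repetitions independent of the letters, missing mass can be estimated without a channel model or the order of the samples. Two replicates are necessary and sufficient for uniform consistency. Three are necessary and sufficient for the i.i.d. rate.

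We have not optimised the constants, and the tuning of the two-replicate estimator was chosen for the proof. The channels in Lemma 9 are extremely dispersed, and we do not know whether the factor $\ln\ln m$ is needed when $\rho$ is bounded. Other natural directions are replicates of fixed or unequal sizes, and unordered outputs whose amplification depends on the letter.

## Appendix

### A. Proof of Lemma 4

For $n\ge1$, we have $\Gamma^{(n)}(s)=\sum_x\lambda_x^ne^{-(r-s)\lambda_x}$. Part (i) follows from $\lambda^ne^{-\lambda/5}\le C(1-e^{-\lambda})$ for $1\le n\le5$, and from $\Gamma(s)\le\Gamma(r)$ for $n=0$. Part (ii) follows from the Cauchy-Schwarz and Hölder inequalities.

The function $\Gamma$ is convex and vanishes at $0$. Hence $\Gamma(s)\le s\Gamma'(s)$ and $\Gamma(zs)\ge z\Gamma(s)$. With $H'=\Gamma'/(2\sqrt\Gamma)$, these give (iii).

The Taylor coefficients of $\Gamma$ are nonnegative, so $\ln\Gamma(e^t)$ is convex in $t$. Thus $\kappa(s)\triangleq s\Gamma'(s)/\Gamma(s)$ is nondecreasing. Since $sH'(s)=\kappa(s)H(s)/2$,
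$$2sH'(2s)=\tfrac12\kappa(2s)H(2s)\ge\tfrac12\kappa(s)\sqrt2\,H(s)=\sqrt2\,sH'(s).$$
Dividing by $s$ and integrating over $[a,b]$ gives (iv).

### B. Proof of Lemma 5

The definition of the suffixes gives
$$y\le N_i(a)\Rightarrow\widehat{\mathcal S}_i(y)\subseteq\mathcal S_i(a),\qquad y>N_i(a)\Rightarrow\widehat{\mathcal S}_i(y)\supseteq\mathcal S_i(a).\tag{14}$$
Consequently,
$$y\le N_1(a),\ y'\le N_2(b)\ \Rightarrow\ V(y,y')\le U(a,b),\tag{15}$$
$$y>N_1(a),\ y'>N_2(b)\ \Rightarrow\ V(y,y')>U(a,b).\tag{16}$$

For $j\ge1$, let $b_j^\pm\in[0,1]$ solve $H(b_j^\pm)=H(h_j)\pm10w_j$, whenever a solution exists. These depths are deterministic. Require that $y_0=N_1(1)$ be $w_0$-accurate, and that $N_1(b)$, $N_2(b)$ and $U(b,b)$ be $w_j$-accurate for every $b=b_j^\pm$. By (10), these requirements fail with probability at most $C\sum_je^{-u-j}\le Ce^{-u}$.

We proceed by induction on $j$. The case $j=0$ is immediate.

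*Lower bound.* If $b_j^-$ does not exist, then $H(h_j)<10w_j$ and there is nothing to prove. Otherwise, Lemma 4(iv) and the induction hypothesis give
$$\sqrt{U(b_j^-,b_j^-)}\le H(2b_j^-)+w_j\le H(h_{j-1})-(10\sqrt2-1)w_j\le\sqrt{y_{j-1}}.$$
By (15), $y_j\ge\min_{i=1,2}N_i(b_j^-)$. Hence $\sqrt{y_j}\ge H(h_j)-11w_j$.

*Upper bound.* If $b_j^+$ does not exist, then $\sqrt{y_j}\le\sqrt{y_0}\le H(1)+w_0\le H(h_j)+11w_j$. Otherwise, the same calculation gives $U(b_j^+,b_j^+)\ge y_{j-1}$. By (16), $y_j\le\max_{i=1,2}N_i(b_j^+)$. Hence $\sqrt{y_j}\le H(h_j)+11w_j$.

### C. Proof of Lemma 6

For $j\le J$, we have $H(h_j)^2\ge\theta h_J\ge c\nu^{3/20}$ and $w_j^2\le5\ln\nu$. Thus $H(h_j)\ge200w_j$. On the event of Lemma 5,
$$2^{J+1}y_J\ge2(1-11/200)^2\,\Gamma(h_J)/h_J\ge\theta.$$

For $1\le j\le J$, define $t_j^\pm$ by $H(t_j^\pm)=H(h_j)\pm13w_j$. Lemma 4(iii) gives $t_j^+\le1.2h_j$. Require also that $N_i(t_j^\pm)$ be $w_j$-accurate for $i\le\min\{r,3\}$. Then $N_i(t_j^-)<y_j\le N_i(t_j^+)$, and (14) gives
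$$\mathcal S_i(t_j^-)\subseteq\widehat{\mathcal S}_i(y_j)\subseteq\mathcal S_i(t_j^+).$$

Consider a count in (7) or (8) whose largest index is $j$. Let $\mathbf t^\pm$ be the corresponding vectors of depths. The count and its replacement both lie between $N_I(\mathbf t^-)$ and $N_I(\mathbf t^+)$. They therefore differ by at most $\Xi\triangleq N_I(\mathbf t^+)-N_I(\mathbf t^-)$, which is again a sum of independent indicators.

We next bound $E[\Xi]$. Let $\mathbf t^-\le\mathbf a\le\mathbf t^+$ and $s=\sum_{l\in I}a_l$. By (3), the inequality $e^z-1\le ze^z$ and Lemma 4(ii),
$$\partial_i\mu_I(\mathbf a)\le\Gamma^{(|I|)}(s)\prod_{l\ne i}a_l\le\sqrt{\Gamma'(a_i)\,\Gamma^{(2|I|-1)}(2s-a_i)}\ \prod_{l\ne i}a_l.$$
For pairs, $\mathbf a\le(0.6,0.6)$, so $2s-a_i\le1.8$. For triples, which occur only when $r\ge3$, we have $\mathbf a\le(0.6,0.3,0.3)$, so $2s-a_i\le2.1$. Lemma 4(i) applies in both cases. Together with Lemma 4(iii) and $a_l\le2.4h_j$, it gives
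$$\partial_i\mu_I(\mathbf a)\le C\sqrt\nu\,h_j^{3/2}H'(a_i).$$
Integrating one coordinate at a time yields $E[\Xi]\le C\sqrt\nu\,h_j^{3/2}w_j$.

Finally, require each $\Xi$ to be $w_j$-accurate, so that $\Xi\le2E[\Xi]+2w_j^2$. All the requirements together fail with probability at most $Ce^{-u}$. There are at most two counts for each $j$, with coefficients at most $2^j$. The total change is therefore at most
$$C\sum_{j=1}^J\big(\sqrt\nu\,2^{-j/2}w_j+2^jw_j^2\big)\le C\sqrt{\nu u}+C\nu^{1/4}\ln\nu\le C\sqrt{\nu u}.$$

### D. Proof of Lemma 7

*1) The grid values.* Let $W=\sqrt{5\ln\nu}$ and $\eta=30W/\sqrt\theta$. Since $k\asymp\ln\nu$ and $\theta\ge\nu^{2/5}$, we have $\eta\le\delta/10$. Lemma 4(iii) gives $H'\ge\sqrt\theta/2$ on $(0,1]$. Changing a depth by $\eta$ therefore changes $H$ by at least $15W$.

For $1\le l\le2k^2$, put $s_l^\pm=l(\delta\pm2\eta)\in(0,0.6]$. Take the event of Lemma 5 with $u=4\ln\nu$, on which $|\sqrt{y_{J'}}-H(\delta)|\le11W$. Require also that all the counts
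$$N_2(\delta\pm\eta),\qquad N_1(s_l^\pm),\qquad U(s_l^\pm,\delta\pm\eta)$$
be $W$-accurate. The total failure probability is at most $C\nu^{-4}+Ck^2\nu^{-5}\le C\nu^{-4}$.

On this event, $N_2(\delta-\eta)<y_{J'}\le N_2(\delta+\eta)$. We claim that
$$N_1(s_l^-)<g_l\le N_1(s_l^+),\qquad1\le l\le2k^2.$$
This holds for $l=1$ because $g_1=y_{J'}$. If it holds for $l$, then (15) and (16) give
$$U(s_l^-,\delta-\eta)<g_{l+1}\le U(s_l^+,\delta+\eta).$$
The two outer counts have means $\Gamma(s_{l+1}^-+\eta)$ and $\Gamma(s_{l+1}^+-\eta)$. By accuracy, the first is at least $N_1(s_{l+1}^-)$ and the second is at most $N_1(s_{l+1}^+)$. This proves the claim.

Lemma 4(i),(ii) give $\Gamma'(0.6)\le\sqrt{\theta\,\Gamma'(1.2)}\le C\sqrt{\theta\nu}$. Hence
$$|g_l-\Gamma(l\delta)|\le4l\eta\,\Gamma'(0.6)+CW\sqrt\nu\le Ck^{5/2}\sqrt\nu.\tag{17}$$

*2) The polynomial fit.* Let $G$ be the Taylor polynomial of $\Gamma$ at $0$ of degree $k$. The Taylor coefficients are nonnegative, $\Gamma(2)=\nu$, and $k\ge\log_2\nu-3$. So, for $s\in[0,1]$,
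$$0\le\Gamma(s)-G(s)\le\nu(s/2)^{k+1}\le4s.$$
In particular, $|\Delta G-\Delta\Gamma|\le4$. By (17) and the minimality of $\widehat G$, the polynomial $F\triangleq\widehat G-G$ satisfies $|F(l\delta)|\le Ck^{5/2}\sqrt\nu$ at every grid point.

Markov's inequality [12] states that a polynomial $F$ of degree at most $k$ satisfies $\|F'\|\le4k^2\|F\|$ in the supremum norm on $[0,1/2]$. Every point of this interval is within $1/(8k^2)$ of the grid, so $\|F\|\le2\max_l|F(l\delta)|$. Applying the inequality twice more, and using $h_J=k^{-7}$,
$$|\Delta F|\le\tfrac12h_J\|F''\|\le Ck^{-7}k^4k^{5/2}\sqrt\nu\le C\sqrt\nu.$$
This proves the lemma.

### E. Proof of Lemma 8

By (3), $\mu_I(\mathbf a)\le\Gamma^{(|I|)}(\sum_ia_i)\prod_ia_i$. Lemma 4(i) then gives $P_j\le C\nu4^{-j}$ and $0\le Q_j\le C\nu8^{-j}$. The variance of each count is at most its mean.

For $r\ge3$, (5) shows that the bias is at most $C\nu4^{-J}\le C\sqrt\nu$ in absolute value. By Minkowski's inequality, the standard deviation is at most $C\sqrt\nu\,(1+\sum_j2^{-j/2})\le C\sqrt\nu$.

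For $r=2$, (4) shows that $\theta^\circ$ is unbiased. Let $I_{j,x}$ indicate that letter $x$ is counted in $N_{12}(h_j,h_j)$. These indicators are nonincreasing in $j$, so $(\sum_j2^{j-1}I_{j,x})^2\le\sum_j4^jI_{j,x}$. By independence across letters,
$$\mathrm{Var}(\theta^\circ)\le2\Gamma(1)+2\sum_{j=1}^J4^jP_j\le CJ\nu\le C\nu\ln\ln\nu.$$

### F. Proof of Lemma 9

Fix large integers $B$ and $\Lambda$. For $z\in[0,1]$, let $\mathsf U_z$ be the uniform law on $\{1,\ldots,\Lambda^{B-\lfloor Bz\rfloor}\}$. Channel $v$ draws an independent uniform $t\in[0,1]$ for each input, and then draws $R\sim\mathsf U_{\Theta_v(t)}$. This is an i.i.d. channel. We use these variables $t$ as the arrival times of the inputs.

The randomised map replaces each recorded value $z$ by an independent draw from $\mathsf U_z$, and replaces "absent" by $0$. It depends on neither $v$ nor $\mathbf p$.

The variable $\Theta_v(t)$ has no atoms. As $B\to\infty$, the integers $\lfloor B\Theta_v(t)\rfloor$ are therefore distinct within each replicate with probability tending to one, uniformly in $\mathbf p$. Condition on inputs and times for which this holds.

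Consider a letter seen in replicate $i$, and suppose the repetition count of its first arrival is uniform on $\{1,\ldots,A\}$. Its later arrivals add an independent amount of at most $K_iA/\Lambda$. This changes the law of its count by at most $K_i/\Lambda$ in total variation.

The counts are conditionally independent. The histograms and the output of the map are thus within total variation distance $\sum_iK_i^2/\Lambda$, which has mean $r(m+m^2)/\Lambda$. Taking $B$ and $\Lambda$ large enough completes the proof.

### G. Proof of Lemma 10

We may restrict attention to estimators with values in $[0,1]$. By Lemma 9, it suffices to consider estimators based on the $\Theta_v$-data, at a cost of $m^{-2}=o(d^2)$ in MSE.

Let $L=\lfloor m/2\rfloor$. Under hypothesis $v$, draw $\lambda_1,\ldots,\lambda_L$ independently from $\Pi_v$. Put $\lambda_0=m-\sum_{x=1}^L\lambda_x$ and $p_x=\lambda_x/m$. By Chebyshev's inequality, $\lambda_0/m\to1/2$ in probability. On the event $\lambda_0<0$, which has probability $o(1)$, choose $\mathbf p$ arbitrarily.

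Since $\Theta_v(0)=0$ and $\Theta_v'(0)=1$, the density of $m\Theta_v(T_{i,0})$ converges pointwise to the $\mathrm{Exp}(1/2)$ density whenever $\lambda_0/m\to1/2$. By Scheffé's lemma, the data are within total variation distance $o(1)$ of the product of $\mathsf Q_v^{\otimes L}$ with a law that does not depend on $v$. Pinsker's inequality then bounds the distance between the two hypotheses by $1/2+o(1)$. Every test errs with probability at least $1/4-o(1)$ under one of them.

With probability $1-o(1)$, letter $0$ is seen and $mM_0=\sum_{x=1}^L\lambda_xI(x\text{ is unseen})$. The summands are i.i.d., with mean $E_{\Pi_v}[\lambda e^{-r\lambda}]$ and variance at most $\sup_\lambda\lambda^2e^{-r\lambda}\le1$. Since $md^2\to\infty$,
$$\Big|M_0-\frac Lm E_{\Pi_v}[\lambda e^{-r\lambda}]\Big|<\frac{Ld}{4m}$$
with probability $1-o(1)$. The two centres are $Ld/m$ apart. On this event, an estimate within $Ld/(4m)$ of $M_0$ identifies $v$ by the nearer centre. Under one of the priors, the error therefore exceeds $Ld/(4m)$ with probability at least $1/4-o(1)$, and the MSE is at least $cd^2$.
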